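\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\g}{\mathbf g}
\newcommand{\h}{\mathbf h}
\newcommand{\va}{\mathbf a}
\newcommand{\vb}{\mathbf b}
\newcommand{\vr}{\mathbf r}
\newcommand{\vu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\vw}{\mathbf w}
\newcommand{\step}[1]{\par\bigskip\noindent\fbox{\textbf{\emph{#1}}}\par\nopagebreak\medskip}

\begin{document}

\title{The first iteration of CLuP -- a short proof and the exact range\\ of the random duality formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stojnic's complexity analysis of the Controlled Loosening-up (CLuP) detector rests on one theorem, a random duality formula for the least Gaussian residual over the intersection of a cube, a sphere and a hyperplane. We give a short proof from Gaussian integration by parts, rotation invariance and the law of large numbers. It uses no Gaussian min-max theorem, no exchange of minimum and maximum, and no state evolution theorem. The printed statement needs correction. Its minimized form, which is the one applied to CLuP, holds once a positive part is taken. Its form for a fixed sphere holds if and only if an explicit scalar inequality does. The short proof covers all the true cases, and a separate argument refutes the others.
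\end{abstract}

\noindent\textbf{Index Terms: CLuP; MIMO systems; Random duality; Bartlett decomposition; Replicon condition.}

\section{Introduction}

Stojnic proposed CLuP in \cite{Sint} as a method for MIMO detection and followed it from one iteration to the next in \cite{S}. The only theorem of \cite{S} concerns the first iteration, and its proof appeals to a general principle called strong random duality. Here we argue directly.

The receiver observes $\y=A\x_{sol}+\sigma\vv$, where $A\in\R^{m\times n}$ and $\vv\in\R^m$ have independent standard normal entries, $\sigma>0$, and $m/n\to\alpha>0$. By symmetry, every entry of the binary signal $\x_{sol}$ may be taken to be $1/\sqrt n$. The starting point is $\x^{(0)}=(X_1,\dots,X_n)/\sqrt n$, where the $X_i$ are fixed signs and the proportion of plus signs tends to $\rho$. The first iteration maximizes $(\x^{(0)})^T\x$ over the points of $[-1/\sqrt n,1/\sqrt n]^n$ whose residual is at most a given radius. With $\z=\x_{sol}-\x$, this leads to
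\[
\xi_n(c,s)=\frac1{\sqrt n}\,\E\min\Big\{\|\sigma\vv+A\z\|:\ \z\in[0,2/\sqrt n]^n,\ \|\z\|^2=c,\ (\x^{(0)})^T\z=s\Big\}.
\]
Here $c\in[0,4]$ and $s$ are the $c_{1,z}$ and $s_1$ of \cite{S}, and a minimum over the empty set is $+\infty$. Let $h$ be standard normal and let $X$ be an independent sign with $\Prob(X=1)=\rho$. Put $R=\sqrt{c+\sigma^2}$ and
\[
f(y,\gamma)=\min_{0\le t\le2}(yt+\gamma t^2),\qquad
\xi_{RD}(c,s,\gamma,\nu)=\sqrt\alpha\,R+\E f(h+\nu X,\gamma)-\nu s-\gamma c .
\]
With $\xi_{p,1}=\lim_n\xi_n$, Theorem 1 of \cite{S} asserts that
\begin{align}
\xi_{p,1}(c,s)&=\max_{\gamma,\nu}\xi_{RD}(c,s,\gamma,\nu),\tag{I}\label{I}\\
\min_c\xi_{p,1}(c,s)&=\min_c\max_{\gamma,\nu}\xi_{RD}(c,s,\gamma,\nu).\tag{II}\label{II}
\end{align}
We write $F(c,s)=\sup_{\gamma,\nu\in\R}\xi_{RD}$ and $F_+=\max(F,0)$. The closed form of $f$ given in \cite{S} is the one for $\gamma>0$, and our theorems also hold if the supremum is restricted to that range.

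The two identities cannot always hold, because their right sides are negative for small $\alpha$. Identity \eqref{I} can also fail when its right side is positive. We prove the following, where $\omega$ and $p$ are the Gaussian integrals defined in \eqref{omega}.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\begin{enumerate}
\item Identity \eqref{II} holds with a positive part on the right. So it holds as printed exactly when its right side is nonnegative, as it is in the application to CLuP.
\item Whenever the maximum in \eqref{I} exists, \eqref{I} holds if and only if $\omega^2\le\min(\alpha,p)$.
\end{enumerate}}}
\end{center}

Two routes to formulas of this kind are known. The first is the convex Gaussian min-max theorem \cite{Slasso,TOH}, which applies Gordon's comparison \cite{G} before and after exchanging a minimum with a maximum. See \cite{TXH} for box constraints and \cite{Bosch,GMH} for recent treatments. Its upper bound needs a convex feasible set, so it reaches \eqref{I} only where the sphere can be replaced by a ball. The second route pairs a comparison inequality with approximate message passing (AMP), as in \cite{MR}. The closest work to ours is that of Vilucchio, Dandi, Pirio Rossignol, Gerbelot and Krzakala \cite{V}. They treat non-convex generalized linear models in this way under a strict replicon condition, which corresponds here to $\omega^2<p$.

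We keep the plan of the second route and remove its machinery. Lemma~\ref{gordon} is Gordon's inequality, proved by the soft-minimum interpolation of \cite{C}. In place of AMP we use a plain iteration inside the classical Bartlett decomposition. The idea of revealing a Gaussian matrix along adaptive directions comes from Bolthausen \cite{B}, and a version with reflections appears in \cite{Lu}. The overlap recursion also goes back to \cite{B,BM}.

Section~\ref{main} contains the whole proof. Section~\ref{fail} shows that no true case has been left out, and is not needed for Section~\ref{main}. The last two sections give a comparison with the known proofs and a summary.

\section{CLuP -- analysis of the first iteration}\label{main}

Norms are Euclidean or operator norms. Limits of random quantities are in probability, as $n\to\infty$ with all other parameters fixed.

\step{1. First step -- The deterministic Lagrange bound}

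Let $B=[A\ \ \vv]$, and let $K$ be the set of vectors $(\z,\sigma)/R$ with $\z$ feasible. Then $K$ is a compact set of unit vectors in $\R^{n+1}$, and $\xi_n=Rn^{-1/2}\,\E\min_{\x\in K}\|B\x\|$. For $\x\in K$, the numbers $t_i=\sqrt n\,z_i\in[0,2]$ satisfy $\sum t_i^2=nc$ and $\sum X_it_i=ns$. Summing the inequalities $(h_i+\nu X_i)t_i+\gamma t_i^2\ge f(h_i+\nu X_i,\gamma)$ gives, for all $\gamma,\nu$ and all $\h\in\R^{n+1}$,
\begin{equation}\label{L}
\h^T\x\ \ge\ L(\h):=\frac1{R\sqrt n}\sum_{i=1}^n\big(f(h_i+\nu X_i,\gamma)-\nu s-\gamma c\big)+\frac{\sigma h_{n+1}}R .
\end{equation}

\step{2. Second step -- Passing to the random dual}

\begin{lemma}\label{gordon}
If $\g\in\R^m$ and $\h\in\R^{n+1}$ are standard Gaussian, then $\E\min_K\|B\x\|\ge\E\|\g\|+\E\min_K\h^T\x$.
\end{lemma}

\begin{proof}
By approximation we may take $K$ finite. Take $B,\g,\h$ and a standard normal $\zeta$ to be independent. For $\beta>0$ and $t\in[0,1]$, put $\phi(\vr)=\sqrt{\beta^{-1}+\|\vr\|^2}$ and
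\[
\vr_\x=\sqrt t\,B\x+\sqrt{1-t}\,\g,\qquad \ell_\x=\sqrt t\,\zeta+\sqrt{1-t}\,\h^T\x,\qquad
S=-\frac1\beta\log\sum_{\x\in K}e^{-\beta(\phi(\vr_\x)+\ell_\x)} .
\]
Let $\pi_\x$ be the terms of this sum, normalized to add up to one. The families $(\vr_\x)$ and $(\ell_\x)$ are independent. The $t$-derivatives of $\E\ell_\x\ell_\y$ and $\E\vr_\x\vr_\y^T$ are $1-\x^T\y$ and $-(1-\x^T\y)I$, and both vanish when $\x=\y$. Gaussian integration by parts therefore gives
\[
\frac d{dt}\E S=\frac\beta2\,\E\sum_{\x\ne\y}\pi_\x\pi_\y\,(1-\x^T\y)\big(1-\nabla\phi(\vr_\x)^T\nabla\phi(\vr_\y)\big)\ge0,
\]
because $\|\nabla\phi\|\le1$. Compare $t=1$ with $t=0$ and let $\beta\to\infty$.
\end{proof}

Since $\E\|\g\|/\sqrt n\to\sqrt\alpha$ and $\xi_n\ge0$, the lemma and \eqref{L} give
\begin{equation}\label{lower}
\liminf_n\xi_n(c,s)\ge F(c,s)_+\qquad\text{for all }c,s.
\end{equation}

\step{3. Third step -- Solving the random dual}

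The minimum that defines $f(h+\nu X,\gamma)$ is attained, almost surely uniquely, at
\[
Z=\eta(h,X)=\begin{cases}\min\big(\max\big(0,-\frac{h+\nu X}{2\gamma}\big),2\big),&\gamma>0,\\[2pt]
2\cdot\mathbf 1\{h+\nu X+2\gamma<0\},&\gamma\le0.\end{cases}
\]
The case $\gamma\le0$ will matter only in Section~\ref{fail}. The function $\xi_{RD}$ is concave in $(\gamma,\nu)$ with gradient $(\E Z^2-c,\ \E XZ-s)$, so its maximizers are the solutions of
\begin{equation}\label{stat}
\E Z^2=c,\qquad \E XZ=s .
\end{equation}
These equations force $-2(1-\rho)<s<2\rho$. Fix a maximizer and put
\begin{equation}\label{omega}
\omega=-\frac{\E hZ}R>0,\qquad p=\Prob(0<Z<2),\qquad\text{so that}\qquad F(c,s)=R(\sqrt\alpha-\omega).
\end{equation}

For standard normals $h,h'$ with correlation $q$, independent of $X$, let
\[
\psi(q)=R^{-2}\big(\sigma^2+\E\,\eta(h,X)\eta(h',X)\big).
\]
Expanding $\eta$ in Hermite polynomials shows that $\psi$ is a power series with nonnegative coefficients. We have $\psi(0)>0$ and $\psi(1)=1$, and $\psi$ is strictly convex on $[0,1]$ because $\eta$ is not affine in $h$. If $\gamma>0$, then $\omega=-\E\eta'/R=p/(2\gamma R)$ and $\psi'(1)=\E(\eta')^2/R^2=\omega^2/p$. If $\gamma\le0$, then $p=0$, and $\psi'(1)=\infty$ because $\eta$ has a jump. The sequence $q_0=0$, $q_j=\psi(q_{j-1})$ increases to the least fixed point $q_*$ of $\psi$ in $[0,1]$. By strict convexity,
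\begin{equation}\label{crit}
q_*=1\iff\psi'(1)\le1\iff\omega^2\le p .
\end{equation}

For $\h\in\R^{n+1}$, let $T(\h)$ be the unit vector in the direction of $\big(\eta(h_1,X_1),\dots,\eta(h_n,X_n),\sigma\sqrt n\big)$.

\begin{lemma}\label{lln}
Let $H$ be a standard Gaussian $(n+1)\times k$ matrix. Uniformly over unit vectors $\va,\vb\in\R^k$,
\[
T(H\va)^TT(H\vb)\to\psi(\va^T\vb),\qquad n^{-1/2}H^TT(H\va)\to-\omega\va,
\]
and, if $\gamma>0$, $\operatorname{dist}(T(H\va),K)\to0$.
\end{lemma}

\begin{proof}
Averages of i.i.d.\ random functions on a compact set converge uniformly to their mean if the functions have an integrable envelope and are almost surely continuous at each fixed point \cite[Lemma 2.4]{NM}. (For $\gamma>0$ our functions are Lipschitz, and a finite net suffices.) Apply this to the rows with $X_i=1$ and to those with $X_i=-1$. The first two limits follow from \eqref{stat} and from $\E[\g\,\eta(\va^T\g,X)]=\va\,\E hZ$ for standard Gaussian $\g\in\R^k$.

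Now let $\gamma>0$. The Hessian of $\xi_{RD}$ is $-\frac1{2\gamma}\E[\mathbf 1_{0<Z<2}\,(2Z,X)^T(2Z,X)]$, which is negative definite, so the maximizer is unique. On a small closed disc around it, the function
\[
(\gamma',\nu')\mapsto\frac1n\sum_{i\le n}f\big((H\va)_i+\nu'X_i,\gamma'\big)-\nu's-\gamma'c
\]
converges to $\xi_{RD}-\sqrt\alpha R$, uniformly in $(\gamma',\nu',\va)$. Its maximizers over the disc therefore tend to $(\gamma,\nu)$ uniformly in $\va$, and are interior with probability tending to one. At such a point the gradient vanishes. This says precisely that the vector with entries $\eta((H\va)_i,X_i)/\sqrt n$, formed with $(\gamma',\nu')$, is feasible. Finally, $\eta$ depends continuously on $(\gamma',\nu')$ in the supremum norm.
\end{proof}

\step{4. Fourth step -- Attaining the random dual}

\begin{lemma}\label{bartlett}
Let $\h_0,\dots,\h_k\in\R^{n+1}$ be independent standard Gaussian vectors. Let $\vu_1,\dots,\vu_k$ be orthonormal, with $\vu_j$ a measurable function of $\h_0,\dots,\h_{j-1}$. Put $H=[\h_1\cdots\h_k]$, $U=[\vu_1\cdots\vu_k]$ and $P=I-UU^T$. Then, as processes indexed by $\x$,
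\begin{equation}\label{rep}
\|B\x\|^2\overset{d}{=}\|W^T\x\|^2+\|B'P\x\|^2,\qquad \|W-\sqrt m\,U-H\|=O_P(1),
\end{equation}
for a random matrix $W$ and a standard Gaussian $(m-k)\times(n+1)$ matrix $B'$ independent of $(\h_0,H,W)$.
\end{lemma}

\begin{proof}
Fix a unit vector $\vu$ and let $Q=I-\vu\vu^T$. Rotate $\R^m$ so that $B\vu$ points along the first axis. The matrix $BQ$ is independent of $B\vu$, so its conditional law is unchanged. Splitting off the first row gives
\[
\|B\x\|^2\overset{d}{=}\big((\chi_m\vu+Q\h)^T\x\big)^2+\|B_1Q\x\|^2 .
\]
Here $\chi_m$ is a chi variable with $m$ degrees of freedom, $\h$ and $B_1$ are standard Gaussian, $B_1$ has $m-1$ rows, and the three are independent. Apply this $k$ times, at step $j$ to the remaining matrix and to $\vu_j$, conditionally on the earlier steps. Column $j$ of $W$ is then $\chi_{m-j+1}\vu_j+\h_j-\sum_{l\le j}(\vu_l^T\h_j)\vu_l$. Each $\vu_l^T\h_j$ with $l\le j$ is standard normal, and $\chi_{m-j+1}=\sqrt m+O_P(1)$.
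\end{proof}

Fix $k\ge2$ and start from $\x_1=T(\h_0)$. For $j=1,\dots,k$, obtain $\vu_j$ from $\x_j$ by Gram--Schmidt, taking any measurable orthonormal continuation if $\x_j$ lies in the previous span. Then set
\begin{equation}\label{iter}
\va_j=(\vu_1^T\x_j,\dots,\vu_j^T\x_j,0,\dots,0)\in\R^k,\qquad \x_{j+1}=T(H\va_j).
\end{equation}
The vector $\x_{j+1}$ depends only on $\h_0,\dots,\h_j$. So Lemma~\ref{bartlett} applies, and from now on we take \eqref{rep} to be an equality.

Since $\x_j=U\va_j$, the $\va_j$ are unit vectors with $\va_j^T\va_l=\x_j^T\x_l$. Lemma~\ref{lln} for the matrix $[\h_0\ H]$ is uniform, so it applies to these random coefficients. It gives $\x_1^T\x_l\to\psi(0)$ for $l>1$, and $\x_{j+1}^T\x_{l+1}=\psi(\x_j^T\x_l)+o_P(1)$. Hence
\begin{equation}\label{overlap}
\x_j^T\x_l\to q_j\qquad(1\le j<l\le k+1).
\end{equation}
Moreover $P\x_k=0$, $U^T\x_k=\va_k$ and $n^{-1/2}H^T\x_k=-\omega\va_{k-1}+o_P(1)$. By \eqref{rep},
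\begin{equation}\label{value}
\frac{\|B\x_k\|^2}n=\|\sqrt\alpha\,\va_k-\omega\,\va_{k-1}\|^2+o_P(1)\ \to\ \alpha+\omega^2-2\sqrt\alpha\,\omega\,q_{k-1}.
\end{equation}

We can now collect the four steps.

\begin{theorem}[First iteration]\label{thm1}
\begin{enumerate}
\item[(a)] If the maximum in \eqref{I} exists and $\omega^2\le p$, then $\xi_n(c,s)\to F(c,s)_+$.
\item[(b)] For every $s\in(-2(1-\rho),2\rho)$,
\[
\min_c\liminf_n\xi_n(c,s)=\min_c\limsup_n\xi_n(c,s)=\Big(\min_cF(c,s)\Big)_+ .
\]
The first two minima are attained at a point $\hat c$ to which (a) applies.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{lower}, only the upper bound is needed. Since $p>0$, we have $\gamma>0$. The standard bound $\|B\|=O_P(\sqrt n)$ and Lemma~\ref{lln} give $\min_K\|B\x\|\le\|B\x_k\|+o_P(\sqrt n)$. For large $n$ the set $K$ is nonempty, so $n^{-1/2}\min_K\|B\x\|$ has second moment at most $m/n$ and is uniformly integrable. Use \eqref{value}, and then let $k\to\infty$ using \eqref{crit}. This gives $\limsup_n\xi_n\le R\,|\sqrt\alpha-\omega|$, which is the claim for $\alpha\ge\omega^2$. If $\alpha<\omega^2$, add rows until $m/n\to\omega^2$. This can only increase $\xi_n$, and the new limit is $0$.

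(b) For $\gamma>0$, $\E XZ$ decreases strictly and continuously from $2\rho$ to $-2(1-\rho)$ as $\nu$ runs through $\R$. So $\E XZ=s$ has a unique solution $\nu(\gamma)$, which is continuous in $\gamma$. With $c(\gamma)=\E Z^2$, equations \eqref{stat} hold. Along this curve $\sigma\le R\le\sqrt{4+\sigma^2}$, so the intermediate value theorem gives a point $(\hat\gamma,\hat\nu,\hat c)$ at which
\[
2\gamma R=\sqrt{\max(\alpha,p)} .
\]
There $\omega^2=p^2/\max(\alpha,p)\le p$, and (a) applies. By \eqref{lower}, it remains to show that $\hat c$ minimizes $F(\cdot,s)_+$. If $p\ge\alpha$, then $\omega^2\ge\alpha$ and $F(\hat c,s)_+=0$. If $p<\alpha$, then for any $c$ the choice $\gamma=\sqrt\alpha/(2\sqrt{c+\sigma^2})$ gives
\[
F(c,s)\ge\xi_{RD}(c,s,\gamma,\hat\nu)=\frac\alpha{4\gamma}+\gamma\sigma^2+\E f(h+\hat\nu X,\gamma)-\hat\nu s,
\]
with equality at $c=\hat c$, where $\gamma=\hat\gamma$. The right side is convex in $u=1/\gamma$, because $t^2/u$ is jointly convex and minimizing over $t$ preserves convexity. Its $\gamma$-derivative at $\hat\gamma$ is $-\alpha/(4\hat\gamma^2)+\sigma^2+\hat c=0$. Hence $F(c,s)\ge F(\hat c,s)$.
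\end{proof}

\subsection{Numerical values -- first iteration}

For illustration, we evaluate \eqref{omega} at the parameters of \cite[Table 2]{S}, with $\alpha=0.8$ and $\rho=1/2$. Both rows satisfy $\omega^2<\min(\alpha,p)$, and the last column matches the values reported there.
\begin{center}
\begin{tabular}{||c||c|c|c||c|c|c||}\hline\hline
$1/\sigma^2$ [dB]&$\gamma$&$\nu$&$c$&$p$&$\omega^2$&$R(\sqrt\alpha-\omega)$\\\hline\hline
10&0.6816&0.5075&0.3306&0.493&0.304&0.225\\\hline
13&0.9420&0.4953&0.1753&0.500&0.312&0.159\\\hline\hline
\end{tabular}
\end{center}

\section{CLuP -- where the first iteration formula fails}\label{fail}

Assume now that the maximum in \eqref{I} exists and that $\omega^2>p$. We apply a comparison inequality after the iteration, as in \cite{Cel}, and sharpen it with exponential moments, as in \cite{Slift}. In this section only, we quote the distributional form of Lemma~\ref{gordon} \cite[Lemma 3.1]{G}. For any unit vectors $\y_\x$, any reals $r_\x$, and independent standard Gaussian $B',\zeta,\g,\h$ of matching dimensions,
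\begin{equation}\label{G2}
\Prob\big(\|B'\y_\x\|+\zeta\ge r_\x\ \text{for all }\x\big)\ \ge\ \Prob\big(\|\g\|+\h^T\y_\x\ge r_\x\ \text{for all }\x\big).
\end{equation}
We write ``whp'' for ``with probability tending to one''.

\step{1. First step -- Choosing the number of iterations}

By \eqref{crit}, $0<q_*<1$ and $\psi(u)<u$ on $(q_*,1)$. By \eqref{overlap}, the Gram matrix of $\x_1,\dots,\x_{k+1}$ tends to $(q_{\min(j,l)})_{j,l}+\operatorname{diag}(1-q_j)$, which is positive definite. Continuity of the Cholesky factor shows that each $U^T\x_j$ has a deterministic limit $\bar\va_j$. The vectors $\bar\va_1,\dots,\bar\va_k$ form a basis, $\bar\va_{k+1}^T\bar\va_j=q_j$ for $j\le k$, and $q:=\|\bar\va_{k+1}\|^2<1$.

Cauchy--Schwarz against $\frac1k\sum_{j\le k}\bar\va_j$ gives $q\ge(\frac1k\sum_{j\le k}q_j)^2/(q_*+\frac1k)$, and this bound tends to $q_*$. We may therefore fix $k$ so large that
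\[
\Delta:=\int_q^1(u-\psi(u))\,du>0 .
\]

\step{2. Second step -- The random dual of a slice}

Fix a unit vector $(\vb,\tau)\in\R^k\times[0,\infty)$. Let $K_\delta$ be the set of $\x\in K$ for which $(U^T\x,\|P\x\|)$ is within $\delta$ of $(\vb,\tau)$. Write $P\x=\|P\x\|\y_\x$ with $\|\y_\x\|=1$, so that $\|\x-U\vb-\tau\y_\x\|\le2\delta$ on $K_\delta$. By \eqref{rep}, $\|B\x\|\ge\vb^TW^T\x+\tau\|B'P\x\|$. Hence whp
\begin{equation}\label{slice}
\min_{K_\delta}\|B\x\|\ge(\sqrt\alpha\,\|\vb\|^2-C_\alpha\delta)\sqrt n+M,\qquad
M=\inf_{K_\delta}\big((H\vb)^T\x+\tau^2\|B'\y_\x\|\big),
\end{equation}
where $C_\alpha$ depends only on $\alpha$. Put $\mu=\tau^2\sqrt\alpha-\omega$. We will find $\epsilon>0$ such that, for all small $\delta$,
\begin{equation}\label{goal}
M\ge(\mu+\epsilon)\sqrt n\quad\text{whp}.
\end{equation}

Let $\Prob'$ and $\E'$ be conditional on $(\h_0,H,W)$. Take fresh Gaussian vectors $\g,\h$, and put $\bar\h=H\vb+\tau\h$, which is standard Gaussian. By \eqref{G2}, for every $r$,
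\begin{equation}\label{dom}
\Prob'(M+\tau^2\zeta<r)\le\Prob'(Y-2\delta\|\h\|<r),\qquad
Y=\tau^2\|\g\|+\min_{K_\delta}\bar\h^T\x-\tau\h^TU\vb .
\end{equation}
Let $\theta_0=0$ and $\theta_j=\vb^T\bar\va_j$. Lemma~\ref{lln} and the law of large numbers give
\begin{equation}\label{limits}
\x_j^TT(\bar\h)\to\psi(\theta_{j-1})\quad(1\le j\le k),\qquad L(\bar\h)/\sqrt n\to-\omega\ \text{ in }L^1 .
\end{equation}
Note that $\theta_j=\psi(\theta_{j-1})$ holds for all $1\le j\le k$ exactly when $\vb=\bar\va_{k+1}$.

\step{3. Third step -- Slices with $\vb\ne\bar\va_{k+1}$}

On $K_\delta$ we have $|\x_j^T\x-\theta_j|\le\delta+o_P(1)$. By \eqref{limits}, $K_\delta$ therefore stays away from $T(\bar\h)$. Precisely, put $t_i=R\sqrt n\,x_i$ and $Z_i=\eta(\bar h_i,X_i)$. There is $d>0$ such that, for all small $\delta$, whp every $\x\in K_\delta$ has $\sum_{i\le n}(t_i-Z_i)^2\ge dn$.

The $i$th inequality summed in \eqref{L} has slack at least $\kappa_i(t_i-Z_i)^2$. For $\gamma>0$ we may take $\kappa_i=\gamma$. For $\gamma\le0$ we may take $\kappa_i=\frac12|\bar h_i+\nu X_i+2\gamma|$, since $\gamma t^2\ge2\gamma t$ on $[0,2]$ with equality at the endpoints. Choose $\kappa>0$ so that whp at most $dn/8$ of the $\kappa_i$ are below $\kappa$. As $(t_i-Z_i)^2\le4$, whp
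\[
\min_{K_\delta}\bar\h^T\x\ge L(\bar\h)+\frac{\kappa d}{2R}\sqrt n .
\]
Since $\h^TU\vb$ and $\zeta$ are $O_P(1)$, \eqref{dom} and \eqref{limits} give \eqref{goal} with $\epsilon=\kappa d/(4R)$.

\step{4. Fourth step -- The slice with $\vb=\bar\va_{k+1}$}

Here $\tau^2=1-q>0$, and \eqref{limits} gives $U^TT(\bar\h)\to\vb$. We show that $Y$ has a thinner lower tail than $\tau^2\zeta$. By \eqref{L},
\[
Y\ge\tau^2\|\g\|+\Phi(\h),\qquad \Phi(\h)=L(H\vb+\tau\h)-\tau\h^TU\vb .
\]
We have $\E'\Phi/\sqrt n\to-\omega$. The gradient $\nabla\Phi$ is bounded and equals $\tau(T(\bar\h)-U\vb)+o_P(1)$. With $\h'$ an independent copy of $\h$, the Gaussian covariance identity, Lemma~\ref{lln} and bounded convergence give
\[
\operatorname{Var}'\Phi=\int_0^1\E'\,\nabla\Phi(\h)^T\nabla\Phi\big(t\h+\sqrt{1-t^2}\,\h'\big)\,dt
\ \to\ \tau^2\int_0^1\big(\psi(q+\tau^2t)-q\big)\,dt=\frac{\tau^4}2-\Delta .
\]

Whp $U\vb$ is a combination of $\x_1,\dots,\x_k$ with bounded coefficients, so its first $n$ entries are $O(n^{-1/2})$. Then $\Phi$ is a sum of functions of single coordinates of $\h$, of which the last is linear and the others are $O(n^{-1/2})$-Lipschitz. Expand the exponential moment of each summand to second order, and apply Laplace's method to the chi density of $\|\g\|$. For small fixed $\lambda>0$, this gives
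\begin{align*}
\tfrac1n\log\E'e^{-\lambda\sqrt n\,\Phi}&\le\lambda\omega+\tfrac{\lambda^2}2\big(\tfrac{\tau^4}2-\Delta\big)+O(\lambda^3)+o_P(1),\\
\tfrac1n\log\E e^{-\lambda\sqrt n\,\tau^2\|\g\|}&=-\lambda\tau^2\sqrt\alpha+\tfrac{\lambda^2}2\cdot\tfrac{\tau^4}2+O(\lambda^3)+o(1).
\end{align*}
By Chernoff's bound we can fix a small $\lambda$, independent of $\delta$, such that whp
\[
\Prob'\big(Y<(\mu-\lambda\tau^4)\sqrt n\big)+\Prob\big(\|\h\|>2\sqrt n\big)\le e^{-n\lambda^2(\tau^4/2+\Delta/4)} .
\]
Since $\zeta$ is independent of $M$, \eqref{dom} with $r=(\mu-\lambda\tau^4-4\delta)\sqrt n$ shows that whp
\[
\Prob'\big(M<(\mu+\epsilon)\sqrt n\big)\ \Prob\big(\tau^2\zeta\le-(\lambda\tau^4+\epsilon+4\delta)\sqrt n\big)\le e^{-n\lambda^2(\tau^4/2+\Delta/4)} .
\]
The second factor has exponential rate $(\lambda\tau^4+\epsilon+4\delta)^2/(2\tau^4)$, which tends to $\lambda^2\tau^4/2$ as $\epsilon,\delta\to0$. For small $\epsilon$ and all $\delta\le\epsilon$, the first factor therefore tends to zero. This proves \eqref{goal}.

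\begin{theorem}[Exact range]\label{thm2}
Suppose that the maximum in \eqref{I} exists. If $\omega^2>p$, then $\liminf_n\xi_n(c,s)>F(c,s)$. Consequently, \eqref{I} holds if and only if $\omega^2\le\min(\alpha,p)$.
\end{theorem}

\begin{proof}
By \eqref{slice} and \eqref{goal}, every $(\vb,\tau)$ has $\delta,\epsilon>0$ such that whp $\min_{K_\delta}\|B\x\|\ge(\sqrt\alpha-\omega+\epsilon/2)\sqrt n$. Finitely many of these $\delta$-neighbourhoods cover the hemisphere of vectors $(\vb,\tau)$, so the corresponding slices cover $K$. Since the minimum is nonnegative, taking expectations proves the first claim. The second follows from Theorem~\ref{thm1}(a), because $F\ge0$ exactly when $\omega^2\le\alpha$.
\end{proof}

For example, $(\gamma,\nu)=(0,0)$ solves \eqref{stat} for $c=2$ and $s=2\rho-1$. Then $p=0$ and \eqref{I} fails, although $F=\sqrt{\alpha(2+\sigma^2)}-\sqrt{2/\pi}$ is positive at $\alpha=0.8$. By continuity, small positive values of $\gamma$ also give counterexamples.

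\section{Discussion}

\step{I) Why the proof is shorter}

Three features account for the saving. First, the norm is fixed on $K$, so the lower bound needs only one soft minimum and the pointwise inequality \eqref{L}. There is no auxiliary saddle point problem to reduce to scalars. Second, only $B^TB$ matters, so the iteration \eqref{iter} runs on one side of the matrix and has no residual vector or Onsager correction. Third, its dependence on the past is carried by a unit vector in $\R^k$, so one uniform law of large numbers replaces state evolution. The same argument covers the convex range, the non-convex range and the boundary case $\omega^2=p$.

\step{II) What is not claimed}

When $\omega^2>p$, we neither identify the limit of $\xi_n$ nor prove that it exists. When the supremum $F$ is not attained, the right side of \eqref{I} is undefined and we assert only \eqref{lower}. The formulas of \cite{S} for later iterations are not part of its theorem and are not treated here.

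\section{Conclusion}

The first iteration formula for CLuP follows from a short interpolation and an explicit sequence of nearly optimal vectors. Its minimized form holds with a positive part. Its form for a fixed sphere holds exactly when the predicted value is nonnegative and the recursion $q\mapsto\psi(q)$, started at zero, converges to one.

\end{document}
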